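\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\DeclareMathOperator{\Con}{Con}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp asymptotics and a phase transition\\ for game connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Call a game connected if it has a pure Nash equilibrium and best-response paths lead from each non-equilibrium profile to each pure equilibrium. Johnston, Savery, Scott and Tarbush proved that, among generic $n$-player $k$-action games with a pure equilibrium, the fraction that are not connected tends to an explicit constant $\zeta_n$ when $n\ge3$ is fixed and $k\to\infty$. We show that this fraction is
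\[
(1+o(1))\big(\zeta_n+n(k-1)k^{1-n}\big)
\]
whenever $n\ge 3$ and $n+k\to\infty$, with no relation assumed between $n$ and $k$. We also determine the fraction up to a factor $1+o(1)$ when the players have $k_1\ge\dots\ge k_n\ge 2$ actions, provided that $n\ge3$, $n+k_n\to\infty$ and $n+k_n\ge(\log k_2)^{500}$. Within this range there is a phase transition: as $k_1$ passes the scale $k_2\cdots k_n$, the limiting fraction of connected games falls from $1$ to $1/(e-1)$, while that of weakly acyclic games stays at $1$.
\end{abstract}

\section{Introduction}

One reason to study Nash equilibria is the hope that players who follow simple rules will eventually find them. In the worst case this hope is unfounded: \citet{HM03,HM06} showed that no simple adaptive dynamic reaches a pure Nash equilibrium in every game that has one. Typical games are better behaved. \citet{JSST23} showed that almost every generic game with a pure equilibrium is \emph{connected}, provided that there are many more players than actions per player. In a connected game, best responses can lead from any non-equilibrium profile to any pure equilibrium. The same authors then considered $n\ge3$ players with $k$ actions each \citep{JSST26}. They proved that the fraction of such games that are not connected tends to a constant $\zeta_n>0$ as $k\to\infty$, and tends to $0$ uniformly in $k$ as $n\to\infty$.

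These results identify the asymptotic size of the fraction when $n$ is fixed. Here we find it, up to a factor $1+o(1)$, however $n$ and $k$ grow (Theorem~\ref{thm:equal}). We do the same for a wide range of unequal action sets, where a phase transition appears (Theorem~\ref{thm:general} and Corollary~\ref{cor:phase}). The answer is a sum of two terms. One comes from equilibria that can be reached from few profiles. The other comes from profiles whose only available move is to an equilibrium, and which therefore cannot reach any other equilibrium.

\paragraph*{Roadmap} Sections~\ref{sec:model}--\ref{sec:related} contain the definitions, the results for games and a discussion of earlier work. Section~\ref{sec:random} translates the results into a theorem on random digraphs. Section~\ref{sec:overview} derives that theorem from four lemmas, which are proved in Sections~\ref{sec:prelim}--\ref{sec:robust}.

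\subsection{Model}\label{sec:model}

Let $\bk=(k_1,\dots,k_n)$, where the players are ordered so that $k_1\ge\dots\ge k_n\ge2$. The set of \emph{action profiles} is $V=[k_1]\times\dots\times[k_n]$. A \emph{game} gives each player a complete and transitive preference relation on $V$. It is \emph{generic} if no player $i$ is indifferent between two distinct profiles that differ only in coordinate $i$. Each player then has a unique best response to the actions of the others. The \emph{best-response graph} has vertex set $V$, with an edge $x\to y$ when $y\ne x$ is obtained from $x$ by switching one player to their best response. Its sinks are the pure Nash equilibria.

The game is \emph{weakly acyclic} if each vertex has a directed path to some sink. It is \emph{connected} if there is a sink and each non-sink has a directed path to each sink. Writing $\mathcal G(\bk)$ for the finite set of generic games, we put
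\[
\Con(\bk)=\frac{|\{g\in\mathcal G(\bk): g\text{ is connected}\}|}{|\{g\in\mathcal G(\bk): g\text{ has a pure Nash equilibrium}\}|}.
\]

\subsection{Results on game connectivity}

For $n\ge3$, let $\eta\in(0,1)$ solve $\eta=e^{(n-1)(\eta-1)}$ and put $\zeta_n=(1-e^{-\eta^n})/(1-e^{-1})$. This is the constant of \citet{JSST26}.

\begin{theorem}\label{thm:equal}
Let $n\ge3$ and $k\ge2$. As $n+k\to\infty$,
\[
1-\Con(k,\dots,k)=(1+o(1))\left(\zeta_n+\frac{n(k-1)}{k^{n-1}}\right).
\]
\end{theorem}

Taking $n$ fixed recovers Theorem~1 of \citet{JSST26}. Taking $n\to\infty$ gives the sharp rate in their Theorem~2, for every $k$. In that limit $\zeta_n\sim e^{-n(n-1)}/(1-e^{-1})$, so the two terms exchange dominance at $k=(1+o(1))e^{n+1}$. Below this point, the obstruction measured by $\zeta_n$ accounts for a vanishing share of the games that are not connected.

For unequal action sets, we consider any sequence of pairs $(n,\bk)$ with
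\begin{equation}\label{eq:H}
n\ge3,\qquad n+k_n\to\infty,\qquad n+k_n\ge(\log k_2)^{500}.
\end{equation}
There is no restriction on $k_1$. Given the second condition, the third holds eventually whenever $k_2$ is at most polynomial in $n+k_n$. We have not optimised the exponent, and we make no claim outside \eqref{eq:H}.

Let $(a_1,\dots,a_n)$ be the coordinatewise largest non-negative solution of
\begin{equation}\label{eq:fixed}
a_i=\sum_{j\ne i}\frac{k_i}{k_j}\,(1-e^{-a_j})\qquad(i\in[n]),
\end{equation}
and define
\[
p=e^{-(a_1+\dots+a_n)},\qquad
\alpha=\frac{\sum_i k_i(k_i-1)}{k_1\cdots k_n},\qquad
\psi(t)=1-\frac{e^{e^{-t}}-e^{-t}}{e-1}.
\]
The function $\psi$ increases from $0$ to $(e-2)/(e-1)$, and $\psi(t)\sim t$ as $t\to0$.

\begin{theorem}\label{thm:general}
Under \eqref{eq:H},
\[
1-\Con(\bk)=(1+o(1))\left(\frac{1-e^{-p}}{1-e^{-1}}+\psi(\alpha)\right).
\]
\end{theorem}

\begin{corollary}\label{cor:phase}
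Assume \eqref{eq:H}. Then $\Con(\bk)\to1$ if and only if $k_1=o(k_2\cdots k_n)$ and $n+k_1/k_{n-1}\to\infty$. If instead $k_1/(k_2\cdots k_n)\to t\in(0,\infty]$, then
\[
\Con(\bk)\to\frac{e^{e^{-t}}-e^{-t}}{e-1}.
\]
\end{corollary}

For example, let $\bk=(\lceil k^\gamma\rceil,k,k)$ with $k\to\infty$. The limit of $\Con(\bk)$ is $1-\zeta_3\approx0.987$ for $\gamma=1$, it is $1$ for $1<\gamma<2$, and it is $1/(e-1)\approx0.582$ for $\gamma>2$.

\subsection{Implications for adaptive dynamics}

In the best-response dynamic with inertia, in every period each player independently either best-responds or repeats their last action, both with positive probability. In a generic weakly acyclic game, this dynamic converges almost surely to a pure Nash equilibrium from every initial profile \citep{Young}. The next result therefore bounds the fraction of games in which it can fail.

\begin{proposition}\label{prop:weak}
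Under \eqref{eq:H}, among the games in $\mathcal G(\bk)$ with a pure Nash equilibrium, the fraction that are not weakly acyclic is $(e^p-1)/(e-1)+o(1)$. This tends to $0$ if and only if $n+k_1/k_{n-1}\to\infty$.
\end{proposition}

In particular, the transition in Corollary~\ref{cor:phase} affects which equilibria can be reached, but not whether play converges.

\subsection{Related work}\label{sec:related}

The number of pure equilibria in a large random game has long been known to be approximately Poisson; see \citet{RS} and the references there. Reachability of equilibria was studied for two-action games by \citet{ACSZ}. Two-player games behave differently from those considered here \citep{ACH,Heinrich}, and their cycle structure is described by \citet{KLZ}.

The closest results are the two papers discussed above. \citet{JSST23} prove that $1-\Con(\bk)\le e^{-cn}$ when $k_1\le\delta\sqrt{n/\log n}$, for constants $c,\delta>0$. In that range Theorem~\ref{thm:general} gives the value $(1+o(1))\alpha$. \citet{JSST26} remark that their approach can handle unequal action sets, but they state results only for equal ones.

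We take several ideas from \citet{JSST26}: dividing sinks into good and bad, comparing a backward exploration with a branching process, counting by factorial moments, and leaving part of the grid unexplored for later use. Their construction of a large component from cycles in two-player slices needs $k$ to be large, and we replace it by an argument based on a tree of random walks. The coupling of a single best-response trajectory with a random walk appears in \citet{Heinrich}. Passing from many disjoint paths to a small failure probability through Hamming distance is a familiar device in percolation; see, for example, \citet[Section~7.1]{CMT}. Our proofs do not rely on the theorems of \citet{JSST23,JSST26}.

\section{Random subgraphs of directed Hamming graphs}\label{sec:random}

An \emph{$i$-line}, or line in \emph{direction} $i$, is a subset of $V$ obtained by fixing all coordinates except the $i$th. A \emph{layer} is obtained by fixing only the first coordinate. Give each line a \emph{winner}, chosen uniformly from its vertices and independently of the other lines. Let $\Gamma$ be the digraph on $V$ in which, on every line, all the other vertices point to the winner. By symmetry, $\Gamma$ is distributed as the best-response graph of a uniformly random member of $\mathcal G(\bk)$.

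We use the notation
\[
N=k_1\cdots k_n,\quad M=k_2\cdots k_n,\quad Q=k_3\cdots k_n,\quad L=\log M,\quad \rho=k_1/k_{n-1}.
\]
Thus there are $N$ vertices and $M$ lines in direction $1$. From now on we assume \eqref{eq:H}, and inequalities are asserted only far enough along the sequence. Since $Q\ge\max(k_n,2^{n-2})$, we have $Q\to\infty$, $n=O(\log Q)$ and $n\le 2L$. The terms with $i\ge2$ contribute at most $n/Q$ to $\alpha$, so
\begin{equation}\label{eq:alpha}
\alpha=\frac{k_1}{M}+o(1)\qquad\text{and}\qquad \alpha\ge\frac{k_1}{2M}\ge\frac1M.
\end{equation}
Put $\Delta=p+\min(\alpha,1)$, and note that $\Delta\ge p+1/M$.

\begin{theorem}\label{thm:graph}
Under \eqref{eq:H}, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $\Gamma$ has a sink with probability $1-e^{-1}+o(1)$.
\item $\Gamma$ has a sink which some non-sink cannot reach with probability
\[1-e^{-p}+(1-e^{-1})\psi(\alpha)+o(\Delta).\]
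\item Every vertex of $\Gamma$ can reach a sink with probability $1-e^{p-1}+o(1)$.
\end{enumerate}
\end{theorem}

The main term in (b) is $\Theta(\Delta)$, so dividing (b) by (a) gives Theorem~\ref{thm:general}. If all the $k_i$ are equal and $n+k\to\infty$, then \eqref{eq:H} holds eventually and $\alpha=n(k-1)k^{1-n}\to0$. The largest solution of \eqref{eq:fixed} is then symmetric, so $p=\eta^n$ and Theorem~\ref{thm:equal} follows. Lemma~\ref{lem:fixed} below shows that $p\to0$ if and only if $n+\rho\to\infty$. With \eqref{eq:alpha} and the inequality $\rho\ge Qk_1/M$, this gives Corollary~\ref{cor:phase}. With (a) and (c), it gives Proposition~\ref{prop:weak}.

\section{Proof of Theorem \ref{thm:graph}}\label{sec:overview}

By passing to subsequences, we may assume that $p$ converges, that $\alpha$ converges in $[0,\infty]$, and that one of the following cases holds throughout:
\begin{enumerate}[label=(\Roman*),nosep]
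\item $n\ge L^{2/3}$;
\item $n<L^{2/3}$ and $\rho\ge L^{16}$;
\item $n<L^{2/3}$ and $\rho<L^{16}$.
\end{enumerate}
In the last two cases $\log k_2\ge L/n>L^{1/3}$, so \eqref{eq:H} gives
\begin{equation}\label{eq:kn}
k_n\ge L^{150}\qquad\text{in cases II and III.}
\end{equation}
This is our only use of the third condition in \eqref{eq:H}. Set $c=13$ in cases I and II, and $c=64$ in case III.

Let $R(x)$ be the set of vertices that $x$ can reach, and let the \emph{basin} $B(x)$ be the set of vertices that can reach $x$. Both contain $x$. For $J\subseteq[k_1]$, let $B_J(x)$ be the set of vertices that can reach $x$ by a path on which no vertex has first coordinate in $J$. For each vertex $s$, fix in advance a set $J(s)\subseteq[k_1]$ of size $\lceil L^{12-c}k_1\rceil\le k_1/2$ that omits the first coordinate of $s$.

\begin{definition}
A sink $s$ is \emph{bad} if $|B(s)|<L^ck_1$, and \emph{good} otherwise. It is \emph{robust} if $|B_{J(s)}(s)|\ge L^ck_1$. A \emph{satellite} of a sink $s$ is a vertex whose only outgoing edge leads to $s$.
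\end{definition}

A vertex $x$ is a satellite exactly when $|R(x)|=2$. Let $Z$ be the number of sinks, $Y$ the number of bad sinks, and $S$ the number of sinks that have a satellite. The first two lemmas, proved in Sections~\ref{sec:sat} and~\ref{sec:bad}, give the probabilities of the two obstructions to connectedness.

\begin{lemma}\label{lem:sat}
We have $\Prob(Z\ge1)\to1-e^{-1}$ and
\[\Prob(S\ge1,\ Z\ge2)=(1+o(1))(1-e^{-1})\psi(\alpha).\]
If $\alpha\to\infty$, then $\Prob(S=Z)\to1$.
\end{lemma}

\begin{lemma}\label{lem:bad}
We have
\begin{enumerate}[label=(\alph*),nosep]
\item $\Prob(Y\ge1)=1-e^{-p}+o(\Delta)$;
\item $\Prob(Y\ge1,\ S\ge1)=o(\Delta)$;
\item $\Prob(\text{some good sink is not robust})=o(\Delta)$;
\item $\Prob(Z>Y)=1-e^{p-1}+o(1)$.
\end{enumerate}
\end{lemma}

The other two lemmas, proved in Sections~\ref{sec:small} and~\ref{sec:robust}, show that all further obstructions are negligible.

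\begin{lemma}\label{lem:small}
With probability $1-o(k_1/M)$, no vertex $x$ has $3\le|R(x)|\le L^{150}$. With probability $1-o(1)$, every vertex $x$ with $|R(x)|\le L^{150}$ can reach a sink.
\end{lemma}

\begin{lemma}\label{lem:robust}
With probability $1-o(1/M)$, for every robust sink $s$, at most $L^{c+10}$ of the $1$-lines have their winner outside $B(s)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Part (a) is contained in Lemma~\ref{lem:sat}.

Suppose that $R(x)$ meets exactly $m$ of the $1$-lines. Each first coordinate occurring in $R(x)$ is that of $x$ or of the winner of one of these lines, so $|R(x)|\le m(m+1)$. If $x\notin B(s)$, then all $m$ winners lie outside $B(s)$. Lemmas~\ref{lem:bad}(c) and~\ref{lem:robust} therefore show that, with probability $1-o(\Delta)$,
\begin{equation}\label{eq:dich}
\text{every vertex $x$ either reaches all good sinks or has $|R(x)|\le L^{150}$.}
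\end{equation}

Let $\mathcal E$ be the event in (b), and let $\mathcal E'=\{Y\ge1\}\cup\{S\ge1,Z\ge2\}$. At least half of all vertices are non-sinks, while a bad sink has a basin of size $o(N)$. A satellite reaches only one sink. Hence $\mathcal E'\subseteq\mathcal E$.

We next show that $\Prob(\mathcal E\setminus\mathcal E')=o(\Delta)$. If $\alpha$ is bounded, then $k_1/M=O(\Delta)$ by \eqref{eq:alpha}. So by \eqref{eq:dich} and Lemma~\ref{lem:small}, with probability $1-o(\Delta)$ any non-sink that misses a good sink is a satellite of a different sink, and then $\mathcal E$ implies $\mathcal E'$. If $\alpha\to\infty$, then $\Delta\ge1$. We may then assume that $S=Z$, that \eqref{eq:dich} holds, and that the second conclusion of Lemma~\ref{lem:small} holds. On $\mathcal E\setminus\mathcal E'$ there would be a unique sink, it would be good, and every vertex would reach it, which is a contradiction. Part (b) now follows from Lemma~\ref{lem:sat} and Lemma~\ref{lem:bad}(a),(b).

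For (c), if there is a good sink, then \eqref{eq:dich} and Lemma~\ref{lem:small} show that every vertex reaches a sink, outside an event of probability $o(1)$. If there is no good sink, then the basins of the sinks cover at most $ZL^ck_1$ vertices. Since $\E Z=1$, this is less than $N$ outside an event of probability $o(1)$. Now apply Lemma~\ref{lem:bad}(d).
\end{proof}

\section{Probabilistic preliminaries}\label{sec:prelim}

We write $(X)_r=X(X-1)\cdots(X-r+1)$. By the \emph{method of moments} we mean the following fact: if the joint factorial moments of non-negative integer random variables converge to those of independent Poisson variables, then so does their joint law \citep[Theorem~1.23]{Bollobas}. We also need two concentration inequalities. The second is a special case of the convex distance inequality.

\begin{lemma}[\citealp{Maurer}]\label{lem:tail}
Let $\xi_1,\dots,\xi_m$ be independent and non-negative, with $\mu=\sum\E\xi_i$. Then
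$\Prob(\sum\xi_i\le\mu/2)\le\exp\big(-\mu^2/(8\sum\E\xi_i^2)\big)$.
\end{lemma}

\begin{lemma}[\citealp{Talagrand}]\label{lem:tal}
Let $\mathcal A$ and $\mathcal B$ be events in a finite product probability space. Suppose that for each $y\in\mathcal B$ there is a set of at most $m$ coordinates such that every $x\in\mathcal A$ differs from $y$ in at least $t$ of them. Then $\Prob(\mathcal A)\Prob(\mathcal B)\le e^{-t^2/(4m)}$.
\end{lemma}

The next lemma is a standard use of the entropy inequality of \citet{Han}.

\begin{lemma}\label{lem:han}
Let $A\subseteq V$ have size $m\ge1$. There are at most $m\log_2m$ pairs $(v,i)\in A\times[n]$ for which the $i$-line through $v$ contains another vertex of $A$.
\end{lemma}
\begin{proof}
For $X$ uniform on $A$, the chain rule gives $\log_2m=H(X)\ge\sum_iH(X_i\mid X_{-i})$. Each pair in question contributes at least $1/m$ to this sum.
\end{proof}

Finally, we estimate the solution of \eqref{eq:fixed}. Let $\phi(t)=1-e^{-t}$ and $\Phi_i(x)=k_i\sum_{j\ne i}\phi(x_j)/k_j$. The map $\Phi$ is increasing and bounded on $[0,\infty)^n$. It therefore has a largest fixed point $a$, and $x\le\Phi(x)$ implies $\Phi(x)\le a$.

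\begin{lemma}\label{lem:fixed}
We have $a_1\ge\sqrt\rho$, $a_2\ge1/(2\rho)$, and $a_i\le2n\rho k_i/k_1$ for all $i$. If $n\ge4$, then $\sum_ia_i\ge n^2/9$.
\end{lemma}
\begin{proof}
Let $u=(k_1k_{n-1})^{-1/2}$. Take $x_1=\sqrt\rho$, take $x_j=k_ju$ for $j\in\{n-1,n\}$, and let the other coordinates be zero. Then $\phi(x_1)\ge1/2$, and $\phi(x_j)/k_j\ge u-k_ju^2/2\ge u-1/(2k_1)$ for these two $j$. Hence $\Phi_j(x)\ge x_j$ and $\Phi_1(x)\ge2\sqrt\rho-1\ge x_1$. Thus $a_1\ge\sqrt\rho$, and so $a_2\ge k_2\phi(a_1)/k_1\ge1/(2\rho)$.

For the upper bound, note that $\phi(a_j)/k_j\le1/k_{n-1}$ for $j<n$. Consequently $\phi(a_n)/k_n\le a_n/k_n\le n/k_{n-1}$, and $a_i/k_i\le2n/k_{n-1}$ for every $i$.

For the last statement, let $m=\lceil n/2\rceil$ and $x_i=\min(1,k_i/k_m)$. For $j\ge m$ we have $\phi(x_j)/k_j\ge1/(2k_m)$, so $\Phi_i(x)\ge(n-m)k_i/(2k_m)\ge x_i$. It follows that $\sum_{i\le m}a_i\ge m(n-m)/2\ge n^2/9$.
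\end{proof}

\section{The number of sinks and satellites}\label{sec:sat}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
Any $r$ distinct vertices are all sinks with probability $N^{-r}$ if no two share a line, and with probability $0$ otherwise. A vertex shares a line with at most $nk_1=o(N)$ others, so $\E(Z)_r\to1$ and $Z$ is asymptotically Poisson with mean $1$. If we condition on $x$ being a satellite of $y$, the same calculation applies to the number of sinks other than $y$, uniformly in $x$ and $y$.

Let $T$ be the number of satellites. If $x$ and $y$ share an $i$-line, then $x$ is a satellite of $y$ when $y$ wins all its lines and $x$ wins its other $n-1$ lines. This has probability $k_i/N^2$, and so $\E T=\alpha$.

Suppose that $\alpha\to0$, and condition on $x$ being a satellite of $y$. A third vertex can only win lines that avoid $x$ and $y$, and these lines are unaffected by the conditioning. So the expected number of further satellites of $y$ is at most $\alpha$, as is the expected number of satellites of other sinks. Hence $\E(T)_2\le2\alpha^2$, and
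\[
\Prob(S\ge1,Z\ge2)=\E[T\mathbf 1_{Z\ge2}]+O(\alpha^2)=(1-e^{-1}+o(1))\alpha.
\]

Now suppose that $\alpha\to t\in(0,\infty]$, so that $k_1/M\to t$. The expected number of satellites whose outgoing edge is not in direction $1$ is at most $n/Q=o(1)$, so we may ignore them. Condition on $r$ given vertices being sinks, and choose $j\ge1$ of them. In each layer, consider the event that one of the $j$ vertices on the $1$-lines of the chosen sinks is a satellite. These events depend on lines in different layers, so they are independent. Each has probability $j/M+O(M^{-2})$, except in the at most $r$ layers containing a given sink, where the probability is $O(1/M)$. So the probability that none of the chosen sinks has a satellite tends to $e^{-jt}$.

By inclusion--exclusion and the method of moments, $S$ and $Z-S$ converge to independent Poisson variables with means $1-e^{-t}$ and $e^{-t}$. Therefore
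\[
\Prob(S\ge1,Z\ge2)\to e^{-1}\sum_{j\ge2}\frac{1-e^{-jt}}{j!}=(1-e^{-1})\psi(t),
\]
and $\Prob(S=Z)\to1$ if $t=\infty$.
\end{proof}

\section{The number of bad sinks}\label{sec:bad}

In this section we prove Lemma~\ref{lem:bad}. Bad sinks are negligible in cases I and II. In case III we need their probability up to a factor $1+o(1)$, even when it is very small.

\subsection{Bad sinks are rare in cases I and II}

\begin{lemma}\label{lem:I-II}
In cases I and II we have $p=o(1/M)$. Moreover, conditional on a vertex $s$ being a sink, it is robust with probability $1-o(1/M)$.
\end{lemma}
\begin{proof}
The bound on $p$ follows from Lemma~\ref{lem:fixed}. Write $J=J(s)$.

\emph{Case I.} Let $m=\lfloor n/21\rfloor$, and let $I_t=\{tm+1,\dots,(t+1)m\}$ for $0\le t\le20$. Let $A_0$ consist of the vertices other than $s$ that share an $i$-line with $s$ for some $i\in I_0$ and have first coordinate outside $J$. Then
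\[|A_0|\ge\tfrac14(k_1+\dots+k_m)\ge\tfrac14\max(k_1,mk_m).\]
For $t\ge1$, let $A_t$ be the union of the sets $\ell\setminus\{v\}$, where $v\in A_{t-1}$ and $\ell$ is a line won by $v$ with direction in $I_t$. Each $A_t$ is contained in $B_J(s)$.

The vertices of $A_{t-1}$ agree with $s$ on $I_t$ and differ from $s$ somewhere on $I_0$. So the lines tested at stage $t$ are distinct and avoid $s$, and the sets $\ell\setminus\{v\}$ are disjoint. Given the earlier stages, $|A_t|$ is thus a sum of independent variables with values in $[0,k_m]$, and its mean is at least $m|A_{t-1}|/2$. If $|A_{t-1}|\ge|A_0|$, then Lemma~\ref{lem:tail} gives $|A_t|\ge m|A_{t-1}|/4$ with failure probability at most $e^{-m^2/64}$. Since $m=\Omega(L^{2/3})$, with probability $1-o(1/M)$ we obtain $|A_{20}|\ge(m/4)^{20}k_1/4\ge L^{13}k_1$.

\emph{Case II.} Let $d=\lceil L^{14}\rceil$. At least $k_1/3$ vertices $y\ne s$ on the $1$-line through $s$ have first coordinate outside $J$. A \emph{route} to such a $y$ is a sequence of vertices ending at $y$, with $2t$ steps for some $t\in[d]$, whose steps change coordinates $n-1,n,n-1,n,\dots$ in turn, always to a value that the coordinate has not yet taken. Its steps use distinct lines. The route is \emph{present} if it is a path in $\Gamma$. Let $\xi_y$ be the number of present routes to $y$. A present route is determined by its first vertex, so $|B_J(s)|\ge\sum_y\xi_y$. The $\xi_y$ depend on different layers, so they are independent of each other and of the conditioning. By \eqref{eq:kn},
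\[
\E\xi_y=\sum_{t=1}^d\prod_{j=1}^t\Big(1-\frac j{k_{n-1}}\Big)\Big(1-\frac j{k_n}\Big)\in[d/2,d].
\]

Condition on a route $\gamma$ being present. The expected number of present routes that use no line of $\gamma$ is at most $d$. Any other present route begins with a segment of fewer than $2d$ steps that uses no line of $\gamma$ and ends at one of the at most $2dk_{n-1}$ vertices on those lines. For a given length and final vertex, the expected number of present segments of this kind is at most $1$. Hence $\E\xi_y^2\le d(d+4d^2k_{n-1})\le5d^3k_{n-1}$. By Lemma~\ref{lem:tail}, we have $\sum_y\xi_y\ge dk_1/12\ge L^{13}k_1$ with failure probability $e^{-\Omega(\rho/d)}=e^{-\Omega(L^2)}$.
\end{proof}

\subsection{The probability of a bad sink in case III}

Throughout this subsection we are in case III. Put $\eps=L^{12-c}=L^{-52}$ and $\delta=L^{-2}$.

\begin{lemma}\label{lem:III}
Let $F\subseteq V$ have bounded size. Condition on the winners of all lines meeting $F$, and suppose that $s^1,\dots,s^r\in F$ are distinct sinks, where $r\ge1$. The following hold uniformly over these choices.
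\begin{enumerate}[label=(\alph*),nosep]
\item If $J\subseteq[k_1]$ has size at most $\lceil\eps k_1\rceil$ and omits the first coordinates of $s^1,\dots,s^r$, then the probability that $|B_J(s^t)|<L^ck_1$ for all $t$ is at most $(1+o(1))p^r+o(1/M)$.
\item If every vertex of $F$ is a sink, then $s^1,\dots,s^r$ are all bad with probability $(1+o(1))p^r+o(1/M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first perturb the fixed point $a$ in both directions. Let $\tau=\delta/(100\rho^2k_1)$. By concavity,
\[
\phi((1+\delta)t)\le\phi(t)+\delta t\phi'(t)\le(1+\delta)\phi(t)-\delta\min(t,1)^2/6,
\]
where we used $\phi(t)-t\phi'(t)=1-(1+t)e^{-t}\ge\min(t,1)^2/6$. If $x\ge a/2$, then $x_1,x_2\ge1/(4\rho)$ by Lemma~\ref{lem:fixed}. Each $\Phi_i$ involves at least one of these two coordinates, so
\[
\Phi_i((1+\delta)x)\le(1+\delta)\Phi_i(x)-\tau k_i.
\]
Lemma~\ref{lem:fixed} also gives $\eps a_i/(\tau k_i)\le200\eps n\rho^3/\delta=o(1)$. Put $x^-=a/(1+\delta)$ and $x^+=(1+\delta)a$. Applying the last display with $x=x^-$ and with $x=a$, we find that
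\begin{equation}\label{eq:perturb}
(1-3\eps)\Phi_i(x^-)\ge x_i^-\qquad\text{and}\qquad(1+3\eps)\Phi_i(x^+)\le x_i^+-\tau k_i/2.
\end{equation}
Both $p^{r/(1+\delta)}$ and $p^{r(1+\delta)}$ equal $(1+o(1))p^r+o(1/M)$. Indeed, $p^\delta\to1$ if $p\ge M^{-2}$, and otherwise all three powers are $o(1/M)$.

We use two backward explorations with a common outline. At the start, the $rn$ lines through $s^1,\dots,s^r$ are \emph{found}. A step \emph{processes} one found line, by asking whether certain of its vertices win other lines through them. Each line that receives a positive answer becomes found. The questions in one step concern distinct lines, so their answers are independent given the past. Let $\sigma$ denote the sum of the sizes of the found lines. For $j\ne i$ we have $k_ik_j\ge k_{n-1}k_n$, that is, $k_1/k_j\le\rho k_i/k_n$. So by \eqref{eq:kn}, as long as $\sigma<L^{c+1}k_1$,
\begin{equation}\label{eq:few}
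\text{at most $\eps k_i$ found lines have direction other than $i$, for each $i$.}
\end{equation}

\emph{Upper bound.} Call a value of coordinate $i$ \emph{used} if it is taken by a vertex of $F$ or by the winner of a found line, or if $i=1$ and the value is in $J$. To process an $i$-line $\ell$, take each $v\in\ell$ whose $i$th coordinate is unused at the start of the step, and ask for each $j\ne i$ whether $v$ wins its $j$-line. This $j$-line has an unused fixed coordinate, so it is not found and it avoids $F$. In particular $\ell$ is the only found line through $v$, so $v$ has not been questioned before. The answer is therefore positive with probability at least $1/k_j$. Stop when all found lines are processed or $\sigma\ge L^{c+1}k_1$.

A new value of coordinate $i$ becomes used only when a line is found during the processing of an $i$-line. By \eqref{eq:few}, at most $|F|+\lceil\eps k_i\rceil+\eps k_i\le3\eps k_i$ values of coordinate $i$ are used before we stop. Let $\Pi^-$ be the product of $e^{-x_j^-}$ over all unprocessed found lines, where $j$ is the direction of the line. Processing an $i$-line multiplies $\Pi^-$ by a factor whose conditional mean is at most
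\[
e^{x_i^-}\prod_{j\ne i}\Big(1-\frac{\phi(x_j^-)}{k_j}\Big)^{(1-3\eps)k_i}\le\exp\big(x_i^--(1-3\eps)\Phi_i(x^-)\big)\le1.
\]
So $\Pi^-$ is a supermartingale. The probability that we end with no unprocessed line is at most its initial value, which is $p^{r/(1+\delta)}$.

At least half the vertices of each found line lie in $\bigcup_tB_J(s^t)$, and each vertex is on $n$ lines. So if $\sigma\ge L^{c+1}k_1$, this union has size at least $L^{c+1}k_1/(2n)\ge rL^ck_1$. This proves (a). Taking $J=\emptyset$ gives the upper bound in (b).

\emph{Lower bound.} Now process a line by questioning all of its vertices about all of their unfound lines. Stop when all found lines are processed or $\sigma\ge L^ck_1$. If we end with $\sigma<L^ck_1$, then the found lines cover the basins of $s^1,\dots,s^r$, so these sinks are all bad.

The lines through the other sinks in $F$ are never found. On any other unfound $j$-line, at most $\eps k_j$ vertices have been ruled out as the winner, by \eqref{eq:few}. So a question about a $j$-line has a positive answer with probability at most $1/((1-\eps)k_j)$. Let $\Pi^+$ be the product of a factor $e^{-x_j^+}$ for each unprocessed found $j$-line and a factor $e^{-\tau k_j/2}$ for each processed $j$-line, over all $j$. Processing an $i$-line multiplies $\Pi^+$ by a factor whose conditional mean is at least
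\[
e^{x_i^+-\tau k_i/2}\prod_{j\ne i}\Big(1-\frac{\phi(x_j^+)}{(1-\eps)k_j}\Big)^{k_i}\ge\exp\big(x_i^+-\tau k_i/2-(1+3\eps)\Phi_i(x^+)\big)\ge1.
\]
Here we used $1-y\ge e^{-y/(1-\eps)}$ for $0\le y\le\eps$. So $\Pi^+$ is a submartingale with values in $[0,1]$. Also $\Pi^+\le e^{-\tau\sigma/2}$, because $x_j^+\ge\tau k_j/2$ by \eqref{eq:perturb}. Optional stopping gives
\[
p^{r(1+\delta)}\le\Prob(s^1,\dots,s^r\text{ are all bad})+e^{-\tau L^ck_1/2}.
\]
The last term is $o(1/M)$, since $\tau L^ck_1\ge L^{29}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bad}}

Each vertex is a sink with probability $1/N$. In cases I and II, Lemma~\ref{lem:I-II} therefore shows that all sinks are robust with probability $1-o(1/M)$. As $p=o(1/M)$ and $\Prob(Z\ge1)\to1-e^{-1}$, all four statements follow.

In case III, Lemma~\ref{lem:III}(b) gives $\E(Y)_r=(1+o(1))p^r+o(1/M)$. If $p$ has a positive limit, then (a) follows by the method of moments. If $p\to0$, it follows from $\E Y-\E(Y)_2\le\Prob(Y\ge1)\le\E Y$.

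For (b), note that $k_1/M\le\rho/k_n\to0$, so $\alpha\to0$. Conditional on $x$ being a satellite of $y$, the expected number of sinks is at most $2$. Applying Lemma~\ref{lem:III}(a) with $F=\{x,y,s\}$ and $J=\emptyset$ to each possible sink $s$, we see that the conditional expectation of $Y$ is $O(p+1/M)$. Summing over $(x,y)$ gives $\Prob(Y\ge1,S\ge1)=O(\alpha\Delta)=o(\Delta)$.

For (c), the two parts of Lemma~\ref{lem:III} with $r=1$ show that the expected number of non-robust sinks exceeds $\E Y$ by $o(\Delta)$. Bad sinks are never robust, so this excess is the expected number of good sinks that are not robust.

For (d), condition on $r$ given vertices being sinks. By Lemma~\ref{lem:III}(b) and inclusion--exclusion, they are all good with probability $(1-p)^r+o(1)$. So $Z-Y$ is asymptotically Poisson with mean $1-p$. \qed

\section{Small reachable sets are rare}\label{sec:small}

Let $D=\lceil L^{150}\rceil+1$. Lemma~\ref{lem:small} will follow from the next estimate.

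\begin{lemma}\label{lem:forward}
For every vertex $x$, we have $\Prob(3\le|R(x)|\le D)=o(M^{-2})$.
\end{lemma}

\begin{proof}
We list $R(x)$ as $v^1=x,v^2,\dots$ by running through the pairs $(g,i)$ in lexicographic order, for as long as $v^g$ is defined. At step $(g,i)$, if the $i$-line through $v^g$ has not been examined, we examine it by revealing its winner, and we append the winner to the list if it is new. Say that the triple $(g,i,g')$ \emph{occurs} if a line is examined at step $(g,i)$, the vertex $v^{g'}$ was listed before this step, and the winner has the same $i$th coordinate as $v^{g'}$. We then call the step a \emph{repeat} in direction $i$. By successive conditioning, a fixed set of triples belonging to distinct steps all occur with probability at most the product of $1/k_i$ over the triples. Let $e_i$ be the number of repeats in direction $i$.

\begin{claim}
If $|R(x)|\ge3$, then $e_1+\dots+e_t\ge3t-4$ for $2\le t\le n$. Moreover, $e_1+e_2\ge4$ unless all of $R(x)$ agrees with $x$ in coordinates $3,\dots,n$.
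\end{claim}
\begin{proof}
Let $l_i$ be the number of $i$-lines meeting the current list, and let $d_i$ be the number of values that coordinate $i$ takes on the list. At the end $e_i=l_i-d_i+1$, since the new values of coordinate $i$ correspond to the examinations of $i$-lines that are not repeats. The sum $\sum_{i\le t}(l_i-d_i+1)$ starts at $t$. It does not decrease when we append a vertex with no new value. Appending a vertex with a new value in coordinate $j$ increases $d_j$ by one, leaves $l_j$ unchanged, and increases every other $l_i$ by one. The sum then rises by $t-2$ if $j\le t$, and by $t$ if $j>t$. Both statements follow, as three distinct vertices require at least two new values.
\end{proof}

Suppose first that $Q\le M^{1/3}$, so that $k_2\ge M^{2/3}$. The probability that $|R(x)|\le D$ and $e_1+e_2\ge4$ is at most $(2D^2/k_2)^4=o(M^{-2})$. If $|R(x)|=m\ge3$ and $e_1+e_2<4$, then by the claim there are at least two repeats in directions $1$ and $2$, and $(g,i,g)$ occurs for all $g\le m$ and $i\ge3$. The total probability of these events is at most
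\[
\sum_{m\ge3}(2m^2/k_2)^2Q^{-m}=O(k_2^{-2}Q^{-3})=o(M^{-2}).
\]

Now suppose that $Q>M^{1/3}$. Let $t$ be the largest index with $k_t\ge e^{\sqrt L}$, or let $t=1$ if there is none. Then $t\le1+\sqrt L$. When $3\le|R(x)|\le D$, we select occurring triples in two groups.

If $t\ge2$, take one triple from each of the $3t-4$ repeats with the smallest directions. By the claim, these directions are at most $t$, and the corresponding product of the $1/k_i$ is at most $k_2^{-2}(k_3\cdots k_t)^{-3}$. If $t=1$, the first group is empty.

By Lemma~\ref{lem:han}, there are three indices $g$ such that, for all but at most $3\log_2D$ of the $3n$ pairs $(g,i)$, the $i$-line through $v^g$ contains no other vertex of $R(x)$. The triple $(g,i,g)$ occurs for each non-exceptional pair. Take those with $i>t$ as the second group. Their product is at most $(k_{t+1}\cdots k_n)^{-3}e^{3\sqrt L\log_2D}$.

The product over both groups is at most $k_2^{-2}Q^{-3}e^{o(L)}$. The number of possible selections is at most $(nD^2)^{3t}D^3(3n+1)^{3\log_2D}=e^{o(L)}$. A union bound gives probability at most $M^{-2+o(1)}/Q=o(M^{-2})$.
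\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
By Lemma~\ref{lem:forward}, the expected number of $x$ with $3\le|R(x)|\le D$ is $o(N/M^2)=o(k_1/M)$. This proves the first statement. It also proves the second when $k_1\le M$, since a set $R(x)$ of size at most $2$ contains a sink.

Suppose that $k_1>M$. If the second statement fails at some vertex, then the winner $y$ of its $1$-line has $2\le|R(y)|\le D-1$. Let $\mathcal E_y$ be the event that $y$ wins its $1$-line and $2\le|R(y)|\le D-1$. Explore $R(y)$ and suppose that $\mathcal E_y$ holds. At least $k_1/2$ vertices $x$ on the $1$-line through $y$ lie in layers that miss $R(y)$. Each of them wins its other $n-1$ lines with conditional probability $1/M$, and then $R(x)=R(y)\cup\{x\}$. As $x$ determines $y$, we obtain $\frac{k_1}{2M}\sum_y\Prob(\mathcal E_y)=o(k_1/M)$. So with probability $1-o(1)$ no $\mathcal E_y$ holds.
\end{proof}

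\section{Robust sinks can be reached from almost all lines}\label{sec:robust}

A \emph{configuration} $\omega$ is a choice of a winner $\omega(\ell)\in\ell$ for each line $\ell$. A step of an \emph{$\omega$-walk} uses a line $\ell$ through the current vertex and moves to $\omega(\ell)$, which may be the same vertex. The main work in this section is the following statement about a fixed target $U$ and a fixed obstacle $P$.

\begin{lemma}\label{lem:target}
Let $U,P\subseteq V$ satisfy $|U|\ge L^{11}k_1$ and $|P|\le L^ck_1$, and suppose that no layer meets both sets. Let $\omega$ be a uniformly random configuration. With probability $1-o(1/M)$, for all but at most $L^{c+10}$ of the $1$-lines $\ell$ there is an $\omega$-walk from $\omega(\ell)$ to $U$ with no vertex in $P$.
\end{lemma}

We fix such sets $U$ and $P$ until Section~\ref{sec:last}. From a random vertex we follow a fairly short walk, the spine, and attach many branching walks to it. With constant probability, a constant proportion of the branches reach $U$ along disjoint sets of lines. Talagrand's inequality then makes it extremely unlikely that no walk from the spine reaches $U$.

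\subsection{Sweeps rarely clash}

For $g\in\{1,2,3\}$, let $G_g$ be the set of directions congruent to $g$ modulo $3$, and let $K_g=\prod_{i\in G_g}k_i$. Since the $k_i$ are non-increasing, $K_1\ge K_2\ge M^{1/3}$ and $K_3\ge Q^{1/3}\to\infty$. Order $\tA$ lists the directions as $G_1,G_2,G_3$, and order $\tB$ lists them as $G_2,G_1,G_3$. Each group is listed increasingly, so $\tA$ begins with direction $1$. The \emph{sweep} from $x$ to $y$ in a given order replaces the coordinates of $x$ by those of $y$, one at a time in that order. It uses one line in each direction.

Consider a rooted tree with edges directed away from the root. Give each edge a type, $\tA$ or $\tB$, so that edges with the same tail have different types. Give the nodes $v$ independent uniform labels $X_v\in V$. To an edge $vw$ we attach the sweep from $X_v$ to $X_w$ in the order given by its type. Each vertex of this sweep is uniform on $V$, and the sweep uses any given line with probability at most $1/M$.

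Two distinct edges \emph{clash} if their sweeps use a common line. The edge $vw$ is \emph{open} if $X_v$ and $X_w$ differ somewhere on $G_3$. Edges are open independently, each with probability $\theta=1-1/K_3=1-o(1)$.

\begin{lemma}\label{lem:clash}
The following hold, even conditional on the label of any one node.
\begin{enumerate}[label=(\alph*),nosep]
\item Two edges that share no node, or that are consecutive and of the same type, clash with probability at most $n/M$.
\item For two consecutive edges, the probability that they clash and the first is open is at most $n/M$.
\item Two edges with the same tail clash with probability at most $nM^{-1/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $i$-line of an edge takes coordinate $j$ from the label of the head if $j$ precedes $i$, and from the label of the tail if $j$ follows $i$. So a clash in direction $i$ amounts to one equation for each $j\ne i$, between the $j$th coordinates of two labels. An equation involving two different nodes holds with probability $1/k_j$, independently over $j$, even given one label.

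In (a) every equation involves two different nodes, so a clash in direction $i$ has probability $k_i/N\le1/M$. The same holds in (b) when $i\in G_3$, because $i$ then has the same predecessors in both orders. If $i\notin G_3$, the equations for $j\in G_3$ say that the first edge is not open. In (c), one of $G_1$ and $G_2$ wholly precedes $i$ in at least one of the two orders. The equations for that group involve different nodes, so they all hold with probability at most $1/K_2$.
\end{proof}

\subsection{A random spine is joined to the target}

Let $b=\lceil L^8\rceil$. The \emph{spine} is a path with nodes $0,1,\dots,b$ whose edges all have type $\tA$. Let its labels $X_0,\dots,X_b$ be independent of the configuration $\omega$, and fix a set $W$ of at most $3L^{10}$ lines. Call an $\omega$-walk \emph{admissible} if it starts at some $X_j$ with $j\ge1$, ends in $U$, has at most $4L^2$ steps, has no vertex in $P$, and uses no line that is in $W$ or is used by a sweep of the spine.

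\begin{lemma}\label{lem:spine}
An admissible walk exists with probability at least $1-e^{-L^3}$.
\end{lemma}

\begin{proof}
Let $u=|U|/N\ge L^{11}/M$, and let $h\ge0$ be the least integer with $\mu:=2^h\theta^{h+3}u\ge1$. Then $\mu\le2$, $(2\theta)^h=O(1/u)$ and $h+2\le2L$.

We extend the spine to a labelled tree by attaching a \emph{branch} at each node $j\in[b]$. A branch consists of one edge of type $\tB$, followed by a complete binary tree of depth $h$, followed by one edge of type $\tA$ below each of the $2^h$ bottom nodes. An edge is \emph{active} if all non-spine edges strictly above it are open. In particular, the spine edges are active.

We couple $\omega$ to the labels as follows. Reveal the spine labels. Then go through the active non-spine edges in breadth-first order, performing each sweep one step at a time. At each step the line used is determined by the past, and the vertex reached is uniform on that line. If the line has no value of $\omega$ yet, assign it this vertex. At the end, give all remaining lines independent uniform values. The resulting $\omega$ is uniform and independent of the spine labels.

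For a leaf $z$ of branch $j$, let $\pi(z)$ be the path from $j$ to $z$, which has $h+2$ edges. Let $\mathcal E_z$ be the event that $X_z\in U$ and that all edges of $\pi(z)$, as well as the spine edge into $j$, are open. Revealing labels upwards from $z$ shows that $\Prob(\mathcal E_z)=\theta^{h+3}u$. For each $d\in[h]$, there are $2^{d-1}$ leaves $z'$ in the same branch for which $\pi(z')$ has exactly $d+1$ edges outside $\pi(z)$, and each has $\Prob(\mathcal E_{z'}\mid\mathcal E_z)\le\theta^du$. So the number of leaves $z$ in the branch for which $\mathcal E_z$ holds has mean $\mu\ge1$ and second moment at most $\mu(1+u\sum_{d\le h}(2\theta)^d)=O(1)$. It is therefore positive with probability $\Omega(1)$.

Call $z$ \emph{spoiled} if some edge of $\pi(z)$ clashes with another active edge, or has a sweep that visits $P$ or uses a line of $W$.

\begin{claim}
$\Prob(z\text{ is spoiled}\mid\mathcal E_z)=o(1)$, uniformly in $z$.
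\end{claim}
\begin{proof}
For an edge $f$, let $\kappa(f)$ count the non-spine edges strictly above $f$ that are not in $\pi(z)$. Summing geometric series in each branch gives
\[\sum_f\theta^{\kappa(f)}=O(b(2\theta)^h)=O(b/u).\]
Let $\mathcal D$ be an event determined by the labels of $z$ and at most four other nodes. At most $15$ edges meet these nodes, and the remaining edges are open independently of their labels. Discarding the openness conditions on those $15$ edges gives
\begin{equation}\label{eq:drop}
\Prob(\mathcal D,\ f\text{ is active}\mid\mathcal E_z)\le\theta^{\kappa(f)-15}\,\Prob(\mathcal D\mid X_z\in U).
\end{equation}
Taking $f$ on the spine gives $\Prob(\mathcal D\mid\mathcal E_z)\le2\,\Prob(\mathcal D\mid X_z\in U)$.

If $e\in\pi(z)$ and $f$ are consecutive, in either order, then $\mathcal E_z$ forces the first of them to be open. Also, at most one other edge has the same tail as $e$. By Lemma~\ref{lem:clash} and \eqref{eq:drop}, the conditional probability that an edge of $\pi(z)$ clashes with an active edge is thus
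\[
O\Big(L\cdot\frac bu\cdot\frac nM+LnM^{-1/3}\Big)=O(1/L).
\]
The sweeps of $\pi(z)$ other than the last are independent of $X_z$. So the conditional probability that one of them visits $P$ or uses a line of $W$ is $O(L^2|P|/N+L|W|/M)=o(1)$. The last sweep has type $\tA$, so after its first step it stays in the layer of $X_z\in U$, which misses $P$. Given $X_z\in U$, it uses a line of $W$ with probability at most $|W|/(uM)\le3/L$.
\end{proof}

As $\mu\le2$, each branch has, with probability $\Omega(1)$, an unspoiled leaf $z$ for which $\mathcal E_z$ holds. There are only $b$ branches, so there is a constant $\beta>0$ such that, with probability at least $\beta$, at least $\beta b$ of them have such a leaf. For such a leaf, every line used along $\pi(z)$ received its value of $\omega$ from that use. The sweeps along $\pi(z)$ therefore form an admissible walk, and the walks from different branches use disjoint sets of lines.

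Now work in the product space whose coordinates are $X_0,\dots,X_b$ and the values $\omega(\ell)$. Let $\mathcal A$ be the event that there is no admissible walk. Let $\mathcal B$ be the event that there are $\lceil\beta b\rceil$ admissible walks with distinct starting indices and disjoint sets of lines. We have shown that $\Prob(\mathcal B)\ge\beta$.

Take a point of $\mathcal B$ and such a family of walks. Consider the $O(bL^2)$ coordinates given by the spine labels and the lines of the walks. Changing the winner of one line destroys at most one walk. Changing one label $X_j$ destroys at most $2n+1$ walks, namely the walk starting there and those using a line of the two altered spine sweeps. No other coordinate affects the walks. So each point of $\mathcal A$ differs from the given point in $\Omega(b/L)$ of these coordinates. Lemma~\ref{lem:tal} gives $\Prob(\mathcal A)\le\beta^{-1}e^{-\Omega(b/L^4)}\le e^{-L^3}$.
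\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
Let $\mathcal S$ be the set of $1$-lines for which the required walk does not exist, and let $r=\lceil L\rceil$. We estimate the $r$th moment of $|\mathcal S|$ by performing $r$ trials on the same configuration $\omega$.

In each trial, let $W$ be the set of lines revealed in earlier trials, so that $|W|\le rbn\le3L^{10}$. Choose a new independent uniform vertex $X_0$, and make $b$ passes through the directions in order $\tA$. At each step, reveal the winner of the current line and move there. If that line has already been revealed, move instead to an independent uniform vertex on it. Let $X_j$ be the position after $j$ passes.

Given the earlier trials, $X_0,\dots,X_b$ are independent and uniform. Given these labels too, the winners of all lines outside $W$ and the spine are independent and uniform. Admissible walks use only such lines. So Lemma~\ref{lem:spine} applies, and the trial has an admissible walk with probability at least $1-e^{-L^3}$.

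Call the trial \emph{faulty} if its spine uses a line of $W$, uses some line twice, or visits $P$. By Lemma~\ref{lem:clash}(a), given the earlier trials this has probability at most
\[
\frac{b|W|}M+\frac{b^2n}M+\frac{(bn+1)|P|}N\le\frac{CL^{c+9}}M
\]
for an absolute constant $C$. If the trial is not faulty, then its spine is an $\omega$-walk that avoids $P$, and its first step uses the $1$-line through $X_0$. If there is also an admissible walk, then this $1$-line is not in $\mathcal S$. The $r$ starting lines are uniform and independent of each other and of $\omega$, so
\[
\E\big[(|\mathcal S|/M)^r\big]\le(CL^{c+9}/M)^r+re^{-L^3}.
\]
By Markov's inequality, $\Prob(|\mathcal S|>L^{c+10})\le(C/L)^r+rM^re^{-L^3}=o(1/M)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:robust}}\label{sec:last}

Condition on a vertex $s$ being a sink, and let $J=J(s)$. Each vertex is a sink with probability $1/N$, so it suffices to show that, with conditional probability $1-o(1/M)$, either $s$ is not robust or the conclusion holds for $s$.

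We explore backwards from $s$ one vertex at a time. Initially the lines through $s$ are \emph{found} and $P=\emptyset$. At each step, take a vertex $v\notin P$ that lies on a found line and has first coordinate outside $J$. Ask which of its unfound lines it wins, declare these lines found, and add $v$ to $P$. All found lines are contained in $B(s)$. If run to the end, the process gives $P=B_J(s)$. We stop it when $|P|=\lfloor L^ck_1\rfloor$, which must happen if $s$ is robust.

Suppose that we reach this point with fewer than $L^c/8$ found $1$-lines. Then at least $L^ck_1/2$ vertices were asked about their $1$-line, and fewer than $L^c/8$ of the answers were positive. Each answer is positive with conditional probability at least $1/k_1$. By comparison with a binomial variable, this event has probability $e^{-\Omega(L^c)}=o(1/M)$.

Otherwise, condition on the exploration, and let $U$ be the set of vertices on found $1$-lines with first coordinate in $J$. Then $U\subseteq B(s)$, no layer meets both $U$ and $P$, and $|U|\ge|J|L^c/8\ge L^{11}k_1$. The winners of the unfound lines $\ell$ are independent and uniform on $\ell\setminus P$. We may therefore generate them from an independent uniform configuration $\omega$: keep $\omega(\ell)$ if it is outside $P$, and otherwise resample from $\ell\setminus P$.

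Let $\ell$ be a $1$-line with an $\omega$-walk from $\omega(\ell)$ to $U$ that avoids $P$. If $\ell$ is found, then its winner is in $B(s)$. If not, its winner in $\Gamma$ is $\omega(\ell)$, and the walk can be followed in $\Gamma$ until it first arrives at a vertex on a found line. So again the winner is in $B(s)$. Lemma~\ref{lem:target} now completes the proof. \qed

\begin{thebibliography}{99}
\bibitem[Amiet et~al.(2021a)]{ACH} B.~Amiet, A.~Collevecchio and K.~Hamza. When ``better'' is better than ``best''. \emph{Operations Research Letters} 49, 2021.

\bibitem[Amiet et~al.(2021b)]{ACSZ} B.~Amiet, A.~Collevecchio, M.~Scarsini and Z.~Zhong. Pure Nash equilibria and best-response dynamics in random games. \emph{Mathematics of Operations Research} 46, 2021.

\bibitem[Bollob\'as(2001)]{Bollobas} B.~Bollob\'as. \emph{Random Graphs}, second edition. Cambridge University Press, 2001.

\bibitem[Contreras et~al.(2021)]{CMT} D.~Contreras, S.~Martineau and V.~Tassion. Supercritical percolation on graphs of polynomial growth. arXiv:2107.06326, 2021.

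\bibitem[Han(1978)]{Han} T.~S. Han. Nonnegative entropy measures of multivariate symmetric correlations. \emph{Information and Control} 36, 1978.

\bibitem[Hart and Mas-Colell(2003)]{HM03} S.~Hart and A.~Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. \emph{American Economic Review} 93, 2003.

\bibitem[Hart and Mas-Colell(2006)]{HM06} S.~Hart and A.~Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. \emph{Games and Economic Behavior} 57, 2006.

\bibitem[Heinrich et~al.(2023)]{Heinrich} T.~Heinrich, Y.~Jang, L.~Mungo, M.~Pangallo, A.~Scott, B.~Tarbush and S.~Wiese. Best-response dynamics, playing sequences, and convergence to equilibrium in random games. \emph{International Journal of Game Theory} 52, 2023.

\bibitem[Johnston et~al.(2023)]{JSST23} T.~Johnston, M.~Savery, A.~Scott and B.~Tarbush. Game connectivity and adaptive dynamics. arXiv:2309.10609, 2023 (version of June 2026).

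\bibitem[Johnston et~al.(2026)]{JSST26} T.~Johnston, M.~Savery, A.~Scott and B.~Tarbush. Game connectivity and adaptive dynamics in many-action games. arXiv:2601.05965, 2026.

\bibitem[Karelas et~al.(2026)]{KLZ} G.~N. Karelas, G.~Lugosi and R.-R. Zhang. Cycle structure of best-response dynamics in random bimatrix games. arXiv:2610.29153, 2026.

\bibitem[Maurer(2003)]{Maurer} A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics} 4, 2003.

\bibitem[Rinott and Scarsini(2000)]{RS} Y.~Rinott and M.~Scarsini. On the number of pure strategy Nash equilibria in random games. \emph{Games and Economic Behavior} 33, 2000.

\bibitem[Talagrand(1995)]{Talagrand} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES} 81, 1995.

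\bibitem[Young(2004)]{Young} H.~P. Young. \emph{Strategic Learning and its Limits}. Oxford University Press, 2004.
\end{thebibliography}

\end{document}
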